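# A Size Dichotomy for Provenance in $\mathcal{ELH}^r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of the provenance of an $\mathcal{ELH}^r$ subsumption when monomials are read off derivations from left to right, and are identified according to the identities of a fixed finite monoid $M$. We show that acyclic recursive automata of polynomial size always suffice to represent this provenance if and only if $M$ belongs to the class **DO** and all its subgroups are nilpotent. In that case the bottom-up computation stabilises after polynomially many rounds, and deciding whether a monomial occurs is in NP. For every other finite monoid, there are TBoxes without roles that require exponentially large automata and exponentially many rounds.

## 1 Introduction

Provenance describes a consequence of an ontology through the labels of the axioms from which it is derived [4, 12]. The labels in one derivation are multiplied into a monomial, and the laws of the product determine how much of the derivation this monomial remembers. A consequence can have exponentially many monomials, so they need to be stored in a compressed form.

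Peñaloza [16] obtained such a form for $\mathcal{ELH}^r$. He views the completion rules of [4] as a weighted tree automaton, computes its behaviour bottom-up, and records the computation in an *acyclic recursive automaton* (ARA). For a commutative idempotent product, and for a left-absorbing one, polynomially many rounds suffice and hence the ARA is small. He attributes termination to these particular laws, and leaves other products for later study.

Most related work assumes commutativity. This includes the general treatment of provenance in lightweight description logics [3], the complexity of why-provenance for Datalog [5], and the convergence bounds for Datalog over stable semirings [15] (see also [10]). In algebra, the closest results concern single words. Over a finite nilpotent group every word is equivalent to one whose length is polynomial in the number of variables [1, 14], while non-nilpotent groups and many monoids have doubly exponentially many inequivalent words [13, 20]. Fleischer and Kufleitner [9] compress words while preserving their values in a given list of monoids from **DO**. These results do not determine the size of provenance. A short equivalent word need not be the weight of any derivation, and an automaton with loops can represent a huge number of long words.

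In this paper we ask which products admit small ARAs at all, regardless of how the ARAs are built. The two products of [16] obey exactly the identities of a two-element and a three-element monoid, respectively. We answer the question for the identities of an arbitrary finite monoid $M$. If $M$ is in **DO** and has only nilpotent subgroups, then the construction from [16] remains polynomial, and the NP upper bound for the monomial problem remains true. Otherwise, there are TBoxes of size $O(n)$ for which *every* ARA representing the provenance has $2^{\Omega(n)}$ states. Thus the bottom-up construction, which never creates a loop, is polynomial for every finite monoid for which any construction is. Throughout, provenance means the behaviour of the weighted automaton; we do not propose a model-theoretic semantics for these products.

The class of monoids that arises, and the monoids that obstruct membership in it, are known from the work of Tesson and Thérien on communication complexity [22, 23]. Other borrowed ideas are credited where they are used.

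## 2 Preliminaries

Let $\mathsf{N_V}$ be a countably infinite set of *variables*, also called letters. We write $\mathrm{alph}(u)$ for the set of letters of the word $u$, and $u|_X$ for the result of erasing from $u$ all letters outside $X$.

A *valuation* in a monoid $M$ is a homomorphism $h:\mathsf{N_V}^*\to M$. We write $u\equiv_M v$ if $h(u)=h(v)$ for all valuations $h$. The classes of $\equiv_M$ are the *monomials*. Two languages are *$M$-equivalent*, written $L\equiv_M L'$, if they meet the same classes. As in [16], we record which monomials occur, but not how often.

**Example 1.** For $U_1=(\{0,1\},\cdot)$, two words are equivalent iff they have the same letters. This is the commutative idempotent product. For $U_2=\{1,a,b\}$, where $xy=x$ whenever $x\ne1$, two words are equivalent iff they have the same sequence of first occurrences. This is the left-absorbing product.

The relation $\equiv_M$ is preserved when words, possibly empty, are substituted for variables. A monoid $N$ *divides* $M$ if it is a homomorphic image of a submonoid of $M$. If $N$ divides a direct power of $M$, then $u\equiv_M v$ implies $u\equiv_N v$.

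Elements $x,y\in M$ are *$\mathcal J$-equivalent* if $MxM=MyM$. A *subgroup* of $M$ is a subsemigroup that is a group; its neutral element need not be $1$.

**Definition 2 (tame).** A finite monoid is in **DO** if $efe=e$ for all $\mathcal J$-equivalent idempotents $e,f$. It is *tame* if, in addition, all its subgroups are nilpotent.

Appendix A gives examples.

An *annotated TBox* $\mathcal T$ is a finite set of $\mathcal{ELH}^r$ axioms in the normal form of [4, 16], each carrying one label from $\mathsf{N_V}\cup\{1\}$. The label $1$ stands for the empty word $\varepsilon$. As in the non-commutative case of [16], conjunctions are ordered.

## 3 Automata

### 3.1 The Weighted Automaton

The weighted automaton of [16] has as its set of states $Q$ the normal-form axioms over the names in $\mathcal T$. Each transition leads from a conclusion to a list of at most five premises; we omit the dummy state that pads these lists. There are polynomially many states and transitions. The transitions that mention no role are the following, where $A,B,B_1,B_2,C$ are concept names or $\top$:

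$$
\begin{aligned}
A\sqsubseteq C\ &\leftarrow\ A\sqsubseteq B,\ \ B\sqsubseteq C; &&(1)\\
A\sqsubseteq C\ &\leftarrow\ A\sqsubseteq B_1,\ \ A\sqsubseteq B_2,\ \ B_1\sqcap B_2\sqsubseteq C; &&(2)\\
A\sqsubseteq C\ &\leftarrow\ A\sqcap B\sqsubseteq C,\ \ \top\sqsubseteq B. &&(3)
\end{aligned}
$$

The shape of the other transitions is irrelevant for our proofs.

A *derivation* of $q\in Q$ is a finite ordered tree of states with root $q$ whose inner nodes follow the transitions. Each leaf is an axiom of $\mathcal T$ with its label, or a tautology $A\sqsubseteq A$ or $A\sqsubseteq\top$ with label $\varepsilon$. The *weight* of the derivation is the concatenation of its leaf labels from left to right. The *behaviour* $\|q\|$ is the set of weights of all derivations of $q$. The *monomial problem for $M$* asks, given $\mathcal T$, $q$ and a word $w$, whether $w\equiv_M u$ for some $u\in\|q\|$.

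Let $\mathsf{wt}_i(q)$ be the set of weights of derivations of $q$ of height at most $i$. Then

$$\mathsf{wt}_{i+1}(q)=\mathsf{wt}_i(q)\ \cup\bigcup_{q\leftarrow q_1,\dots,q_t}\mathsf{wt}_i(q_1)\cdots\mathsf{wt}_i(q_t).$$

The computation *stabilises after $i$ rounds* if $\mathsf{wt}_i(q)\equiv_M\|q\|$ for all $q$. For finite $M$ this eventually happens, since finitely many variables give only finitely many monomials.

### 3.2 Acyclic Recursive Automata

An ARA [16, 24] is a finite partially ordered set of NFAs. A transition either reads a letter or calls a smaller NFA, in which case it reads any word accepted by that NFA. The ARA accepts the words accepted by its maximal NFAs, and its *size* is its total number of states. An ARA over the variables of $\mathcal T$ *represents* $q$ if its language is $M$-equivalent to $\|q\|$. The recurrence above yields an ARA for $\mathsf{wt}_i(q)$, whose size and construction time are polynomial in $i$ and $|\mathcal T|$ [16, Section 5].

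For the lower bounds we use a simpler formalism. A *circuit* of size $s$ is a sequence of languages $G_1,\dots,G_s$, called *gates*. Each $G_i$ is an *input* $\emptyset$, $\{\varepsilon\}$ or $\{x\}$, or has the form $G_j\cup G_l$, $G_jG_l$ or $G_j^*$ with $j,l<i$. The *output* is $G_s$.

**Lemma 3.** *The language of an ARA of size $t$ over $k$ letters is the output of a circuit of size $O((t+k)^3)$.*

*Proof.* Treat the NFAs in increasing order. For each pair of states, $O(t+k)$ gates form the union of the letters and called languages on the transitions between them. Kleene's algorithm then obtains the language of an NFA with $t'$ states using $O(t'^3)$ further gates. ∎

## 4 The Tame Case

In this section $M$ is a fixed tame monoid and $m=|M|$. All constants and polynomials may depend on $M$. We first show that a word has only polynomially many important positions, and that between them only certain counts matter. We then shorten derivations without disturbing these counts.

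Let $\binom uw$ be the number of occurrences of $w$ as a scattered subword of $u$. Write $u\approx v$ if $\binom uw\equiv\binom vw\pmod p$ for all primes $p\le m$ and all words $w$ of length at most $m$. We use two known facts.

**(F1)** If $u\approx v$, then $\theta(u)=\theta(v)$ for every homomorphism $\theta$ into a nilpotent group of order at most $m$ (cf. [7]). Indeed, such a group is a direct product of $p$-groups $P$. In the group algebra $\mathbb F_p[P]$ we have
$$\theta(u)=\sum_{w=x_1\cdots x_t}\binom uw(\theta(x_1)-1)\cdots(\theta(x_t)-1),$$
and the terms with $t\ge|P|$ vanish because the augmentation ideal is nilpotent of dimension $|P|-1$.

**(F2)** For every idempotent $e$ of a monoid $M$ in **DO**, the set $M_e=\{x\mid e\in MxM\}$ is a submonoid, and $x\mapsto exe$ is a homomorphism from $M_e$ into a subgroup of $M$ [9, Proposition 2 and Lemma 21].

Given a valuation $h$, the *range* of a word $u$ is the set $\{h(x)\mid x\in\mathrm{alph}(u)\}$.

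**Lemma 4.** *Let $h$ be a valuation and $\Gamma\subseteq M$. Suppose that each of $\alpha,\beta$ is a concatenation of $m$ words of range exactly $\Gamma$, and that $g\approx g'$ are words whose ranges are contained in $\Gamma$. Then $h(\alpha g\beta)=h(\alpha g'\beta)$.*

*Proof.* Two of the $m+1$ prefixes of $\alpha$ consisting of whole blocks have the same value. Hence $\alpha=\alpha_1\alpha_2\alpha_3$, where $h(\alpha_1\alpha_2)=h(\alpha_1)$ and $\alpha_2$ has range $\Gamma$. If $e$ is the idempotent power of $h(\alpha_2)$, then $h(\alpha)=h(\alpha_1)\,e\,h(\alpha_3)$. In the same way, $h(\beta)=h(\beta_1)\,f\,h(\beta_3)$ for an idempotent $f$ that is the value of a word of range $\Gamma$.

Both $M_e$ and $M_f$ contain $\Gamma$. By (F2), $f\in M_e$ and $e\in M_f$. So $e$ and $f$ are $\mathcal J$-equivalent, and $f=fef$. Using (F2) again,
$$h(\alpha g\beta)=h(\alpha_1)\cdot\big(e\,h(\alpha_3)\,e\big)\big(e\,h(g)\,e\big)\big(e\,h(\beta_1)f\,e\big)\cdot f\,h(\beta_3),$$
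and likewise for $g'$. By (F1) and (F2), $e\,h(g)\,e=e\,h(g')\,e$. ∎

Call $g'$ a *substitute* for $g$ if $\mathrm{alph}(g')\subseteq\mathrm{alph}(g)$ and $g'\approx g$. Put $r=m(m+1)$. The next proof uses nested first and last occurrences, a familiar device for the aperiodic monoids in **DO** [19].

**Lemma 5.** *Every word $u$ over $k$ letters has a factorisation $u=g_0x_1g_1\cdots x_tg_t$, with letters $x_i$ and $t<(2k+1)^r$, such that $u\equiv_M g_0'x_1g_1'\cdots x_tg_t'$ whenever each $g_i'$ is a substitute for $g_i$.*

We call the positions of the $x_i$ *marked*, and the words $g_i$ the *gaps*.

*Proof.* Start with $u$ as the only gap, and repeat the following step $r$ times: in each current gap, mark the first and the last occurrence of each of its letters. A step splits a gap into at most $2k+1$ possibly empty gaps, which gives the bound on $t$.

Fix a valuation $h$ and a final gap $g$. Let $u=g^0,g^1,\dots,g^r=g$ be the successive gaps containing it, with $g^i=\alpha_ig^{i+1}\beta_i$. Every letter of $g^{i+1}$ occurs at a marked position of $\alpha_i$ and at a marked position of $\beta_i$.

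The ranges of $g^0,\dots,g^r$ form a descending chain with at most $m+1$ distinct members. Since $r+1>m(m+1)$, some $g^j,\dots,g^{j+m}$ have the same range $\Gamma$. Hence $\alpha_i$ and $\beta_i$ have range exactly $\Gamma$ for $j\le i<j+m$, and range contained in $\Gamma$ for larger $i$. Lemma 4 therefore applies to $\alpha=\alpha_j\cdots\alpha_{r-1}$ and $\beta=\beta_{r-1}\cdots\beta_j$. It shows that replacing $g$ by a substitute preserves the value under $h$.

Replacing other final gaps by substitutes keeps all marked positions and brings no new letter into any $\alpha_i$ or $\beta_i$. The statements about the ranges of these words thus remain true, and we can replace the gaps one at a time. ∎

A *switchable word* $g(y)$, for $y\in\{0,1\}^\ell$, is a concatenation of segments, each of which is a word depending on at most one of the *switches* $y_j$. A switch may control many segments.

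We use Chevalley's theorem [6]: if polynomials over $\mathbb F_p$ vanish at $0$ and have more unknowns than the sum of their degrees, then they have another common zero. Treating the primes one after another follows an idea of Tardos and Barrington [21].

**Lemma 6.** *There is a constant $c$ with the following property. If $g_1(y),\dots,g_n(y)$ are switchable words over $k$ letters, and $\ell\ge(n+k+1)^c$, then some $y\neq0$ satisfies $g_i(y)\approx g_i(0)$ for all $i$.*

*Proof.* An occurrence of $w$ meets at most $|w|$ segments, and every subword count of a segment is an affine function of one switch. Hence, for $|w|\le m$, the difference $\binom{g_i(y)}w-\binom{g_i(0)}w$ is an integer polynomial in $y$ of degree at most $m$ that vanishes at $0$. There are at most $n'=n(k+1)^m$ such polynomials $F$. We need a non-zero Boolean vector at which they all vanish modulo every prime $p\le m$.

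Fix one such prime and an integer $D\ge1$. Suppose that we have $D$ disjoint batches of $m^2n'D^m+1$ switches each. We choose a non-empty subset $S_j$ of the $j$-th batch, for $j=1,\dots,D$, so that all $F$ vanish modulo $p$ at the characteristic vector $\mathbf 1_U$ of every union $U$ of chosen sets.

Given $S_1,\dots,S_{j-1}$, consider the polynomials $F(\mathbf 1_U+z)$, where $z$ is a vector of unknowns supported on the $j$-th batch and $U$ is a union of fewer than $m$ earlier sets. There are at most $n'D^m$ of them, and they vanish modulo $p$ at $z=0$. Replace each unknown by its $(p-1)$-th power. The degrees then sum to at most $m^2n'D^m$, so there is a non-trivial common zero. Let $S_j$ be its support.

The polynomial $F(\sum_{i\le j}y'_i\mathbf 1_{S_i})$ now vanishes modulo $p$ at all Boolean $y'$ with at most $m$ ones. Its degree is at most $m$, so these values determine its multilinear form. It therefore vanishes at all Boolean $y'$, as required.

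For $j=D$ we obtain at most $n'$ integer polynomials of degree at most $m$ in $D$ new switches, and they vanish at $0$. We repeat the construction on them with the next prime, taking $D=1$ for the last one. Setting the last remaining switch to $1$ gives $y$. The number of primes is constant and each stage needs polynomially many switches, which gives $c$. ∎

We now apply these lemmas to a TBox with $k$ variables. Put
$$n=(2k+1)^r,\qquad \ell=(n+k+1)^c,\qquad b=n+\ell .$$
Among the derivations of $q$ whose weight belongs to a given monomial, take one with the fewest nodes. Factorise its weight by Lemma 5. This marks fewer than $n$ leaves.

Suppose that a branch has more than $|Q|\,b$ nodes. Then some state occurs $b+1$ times on it. Two consecutive occurrences delimit a *wedge*: the subtree at the upper one, minus the subtree at the lower one. Cutting out any set of these wedges leaves a derivation of $q$.

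At least $\ell$ of the wedges contain no marked leaf. Each of these contributes two factors to the weight, one on each side of the branch, and each factor lies within a gap. Give each such wedge a switch that deletes both factors. By Lemma 6, we can cut out a non-empty set of wedges so that every gap turns into a substitute. By Lemma 5 the monomial is unchanged, which contradicts minimality. Since $b$ is polynomial in $k$, we have proved the following.

**Theorem 7.** *For every tame monoid $M$ there is a polynomial $b$ such that, on every annotated TBox with $k$ variables, the computation stabilises after $|Q|\cdot b(k)$ rounds. Hence every $q\in Q$ is represented by an ARA that can be constructed in polynomial time.*

A derivation of polynomial height can still have exponentially many different subtrees. For the monomial problem we need a little more.

**Lemma 8.** *Every $u\in\|q\|$ is $M$-equivalent to the weight of a derivation of $q$ with at most $|Q|(b^2+n)$ distinct subtrees.*

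*Proof.* Factorise $u=g_0x_1\cdots x_tg_t$ by Lemma 5. For each $i$ and each state $q'$ having a derivation with weight in $\mathrm{alph}(g_i)^*$, fix one such derivation $\rho_{i,q'}$. Choosing them in order of least possible height, we can ensure that every subtree of $\rho_{i,q'}$ has the form $\rho_{i,q''}$. This gives at most $|Q|\,n$ trees.

Call a derivation of $q$ *admissible* if it comes with $t$ marked leaves, labelled $x_1,\dots,x_t$ from left to right, that split its weight into substitutes for $g_0,\dots,g_t$. Admissible derivations exist, and their weights are $M$-equivalent to $u$. A node with state $q'$ is *settled* if all its leaves lie in one gap $i$ and its subtree is $\rho_{i,q'}$. Descendants of settled nodes are settled.

Take an admissible derivation with the fewest unsettled nodes. No branch has more than $|Q|\,b$ unsettled nodes. Otherwise we could cut out wedges between them as above, which preserves admissibility, removes an unsettled node, and keeps the surviving settled nodes settled.

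Now consider the unsettled nodes that have no unsettled child. Fewer than $n$ of them are marked leaves. Each of the others has all its leaves in one gap $i$, so a switch can replace its subtree by the appropriate $\rho_{i,q'}$. If there were $\ell$ such nodes, Lemma 6 would give an admissible derivation with fewer unsettled nodes. Hence the unsettled nodes lie on fewer than $b$ branches, and there are at most $|Q|\,b^2$ of them. ∎

The *support* of a valuation is the set of variables that it does not map to $1$.

**Lemma 9.** *There is a constant $c'$ such that, whenever $u\not\equiv_M v$, some valuation with a support of size at most $c'$ separates $u$ and $v$.*

*Proof.* Let $h$ be a separating valuation with a smallest support $S$. In $u|_S$ and $v|_S$, replace each variable by its value. This gives two words over the $m$-letter alphabet $M$. Factorise both by Lemma 5; the numbers of marked positions and of gaps are bounded by a constant.

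For each $x\in S$ that occupies no marked position, introduce a switch that deletes all positions coming from $x$ in both words. If $|S|$ exceeds a suitable constant, then Lemmas 6 and 5 give a non-empty set of variables whose deletion changes neither product in $M$. Mapping these variables to $1$ yields a separating valuation with a smaller support, a contradiction. ∎

To solve the monomial problem, we guess the derivation of Lemma 8 as a directed acyclic graph. For each of the polynomially many valuations of the input variables with a support of size at most $c'$, we evaluate this graph bottom-up in $M$ and compare the result with the value of $w$.

**Theorem 10.** *For every tame monoid $M$, the monomial problem for $M$ is in NP.*

## 5 The Non-tame Case

There are three reasons why a monoid can fail to be tame.

- The *Brandt monoid* $B_2^1=\{1,a,b,ab,ba,0\}$ has $aba=a$, $bab=b$ and $a^2=b^2=0$.
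- For $d\ge2$, the monoid $T_d$ consists of $1$ and the triples in $\{0,1\}\times\mathbb Z_d\times\{0,1\}$, with $(i,g,j)(i',g',j')=(i,\,g+ji'+g',\,j')$.
- For a finite field $K$ and an element $\zeta\in K^\times$ of prime order, the *affine group* $H_{K,\zeta}$ is $K\times\langle\zeta\rangle$ with $(x,\lambda)(x',\lambda')=(x+\lambda x',\lambda\lambda')$.

The next lemma collects standard structure theory (cf. [23]).

**Lemma 11.** *If a finite monoid $M$ is not tame, then $B_2^1$, some $T_d$, or some $H_{K,\zeta}$ divides $M\times M$.*

*Proof.* If $B_2^1$ does not divide $M\times M$, then every $\mathcal J$-class of $M$ containing an idempotent is a completely simple subsemigroup ([2]; see also [9, Proposition 2]). Write such a class as a Rees matrix semigroup with a normalised sandwich matrix. If some entry $g$ has order $d\ge2$, then its row and column, the normalised row and column, and the group $\langle g\rangle$ form, together with $1$, a copy of $T_d$.

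If no class has such an entry, then $M$ is in **DO**, and so it has a non-nilpotent subgroup. Let $G$ be a non-nilpotent group of least order dividing $M$. Its proper subgroups are nilpotent. By Schmidt's theorem [17, 9.1.9], $G=P'\rtimes P$ for Sylow subgroups $P'$ and $P$, with $P$ cyclic. Its proper quotients are nilpotent too, so its centre and Frattini subgroup are trivial. Hence $P'$ is elementary abelian. Moreover $P$ has prime order, since its maximal subgroup is central. By Maschke's theorem and minimality, $P$ acts irreducibly on $P'$. Thus $P'$ is the additive group of a field on which $P$ acts by multiplication. ∎

It suffices to find, for each of these monoids, small grammars without small equivalent circuits, since grammars can be expressed as TBoxes.

**Lemma 12.** *For every context-free grammar of size $n$ generating $L$, there is an annotated TBox with $O(n)$ axioms and no roles, with concept names $A,S$, such that $\|A\sqsubseteq S\|=L$.*

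*Proof.* With linear growth, we may assume that all rules have the form $B\to x$, $B\to\varepsilon$, or $B\to B_1B_2$ with $B_1\ne B_2$, and that each $B$ has at most one rule of the first two kinds. Take a fresh name $A$, and translate these rules into $(A\sqsubseteq B,x)$, $(A\sqsubseteq B,1)$ and $(B_1\sqcap B_2\sqsubseteq B,1)$, respectively.

Induction on derivations, using $B_1\neq B_2$, shows that for a name $C\ne A$, and for $C=\top$, the state $C\sqsubseteq D$ is derivable only if $D\in\{C,\top\}$, and only with weight $\varepsilon$. Similarly $\|A\sqsubseteq A\|=\{\varepsilon\}$. Thus, for a non-terminal $B$, transition (3) cannot derive $A\sqsubseteq B$, transition (1) only repeats this state next to a premise of weight $\varepsilon$, and transition (2) applies a grammar rule. Take $S$ to be the start symbol. ∎

Let $X$ be an alphabet and $\bar X$ a disjoint copy of it. For $u=x_1\cdots x_t\in X^*$, put $\tilde u=\bar x_t\cdots\bar x_1$. For a language $C$ over a third alphabet, define the *mirror language*
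$$\mathrm{Mir}(X,C)=\{u\,z\,\tilde u\mid u\in X^*,\ z\in C\}.$$
All our hard instances have this form, with a centre $C$ that depends on the obstruction.

A monoid $N$ is *self-dual* if it has an anti-automorphism. In that case $u\equiv_N v$ iff $\tilde u\equiv_N\tilde v$.

**Lemma 13.** *Let $N$ be self-dual, and let $L\equiv_N\mathrm{Mir}(X,C)$ be the output of a circuit of size $s$. There is a set $W\subseteq X^*$ with $|W|\le s$ and the following property. If $uv\in L$, $u\in X^*$ and $v|_X=\varepsilon$, then $u$ is $N$-equivalent to a product of at most $s$ words from $W$.*

*Proof.* We first show, by induction on $i$, that whenever $uv\in G_i$ there are gates $H_1,\dots,H_t$ with $t\le i$ such that
$$u\in H_1\cdots H_t\quad\text{and}\quad H_1\cdots H_t\,v\subseteq G_i .$$
If $u=\varepsilon$ take $t=0$, and if $v=\varepsilon$ take $G_i$ alone. This covers the inputs. For the other gates we argue as follows.

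- For a union, pass to an operand containing $uv$.
- For $G_i=G_jG_l$, write $uv=w_1w_2$ with $w_1\in G_j$ and $w_2\in G_l$. If $u$ ends within $w_1$, use the list for $w_1$. Otherwise put $G_j$ in front of the list for $w_2$.
- For $G_i=G_j^*$, write $uv=w_1w_2w_3$, where $w_1,w_3\in G_i$, $w_2\in G_j$, and $u$ ends within $w_2$. Put $G_i$ in front of the list for $w_2$.

Let $W$ contain one word from $G\cap X^*$ for each gate $G$ where this set is non-empty. Given $uv$ as in the statement, take its list for the output gate, and let $u'$ be the product of the words chosen for $H_1,\dots,H_t$. Then $u'v\in L$. Projecting to $X$ and to $\bar X$ shows that $\tilde u\equiv_N v|_{\bar X}\equiv_N\tilde u'$. Hence $u\equiv_N u'$. ∎

### 5.1 The Brandt Monoid

Here we use Zimin words. Sapir [18] observed that they are equivalent only to themselves over $B_2^1$; we include the short argument.

**Proposition 14.** *Let $X=\{x_{j,0},x_{j,1}\mid 1\le j\le 2n\}$. Every circuit whose output is $B_2^1$-equivalent to $\mathrm{Mir}(X,\{\#\})$ has size at least $2^n$.*

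*Proof.* For $\sigma\in\{0,1\}^{2n}$, write $x_j=x_{j,\sigma_j}$ and $x_{2n+1}=\#$. Starting from $\#$, for $j=2n,\dots,1$ insert one $x_j$ before every letter. Call the result $Z_\sigma\#$. Then $|Z_\sigma|=4^n-1$, and $x_j$ occupies the positions congruent to $2^{j-1}$ modulo $2^j$.

Suppose that $w$ is equivalent to $Z_\sigma\#$. Mapping a letter to $0$ and the others to $1$ shows that the two words have the same letters. Mapping $\#$ to $a$ and the others to $1$ shows that $\#$ occurs once in $w$. Next map $x_j$ to $a$, the letters of larger index to $b$, and the others to $1$. The value of $Z_\sigma\#$ is $ab$, and the only words over $\{a,b\}$ with this value are those in $(ab)^+$. So $w$ obeys the same insertion rule, and $w=Z_\sigma\#$.

It follows that $Z_\sigma$ is equivalent only to itself. So is $\#\tilde Z_\sigma$, because $B_2^1$ is self-dual. By projection, the same holds for $Z_\sigma\#\tilde Z_\sigma$, and this word must therefore belong to the output.

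Suppose that the circuit has size $s<2^n$. By Lemma 13, every $Z_\sigma$ is a product of at most $s$ words from $W$. One of them has length at least $2^n$, so it contains $x_1,\dots,x_n$ and determines $\sigma_1,\dots,\sigma_n$. Hence $|W|\ge2^n>s$, a contradiction. ∎

### 5.2 The Monoids $T_d$

Over $T_d$, a representative may interleave $X$ and $\bar X$, so Lemma 13 does not apply directly. We choose a centre that makes such interleaving expensive. The argument works for any monoid $N$, finite or not, with the following properties.

- **(P1)** $N$ is self-dual.
- **(P2)** $N$-equivalent words have the same sequence of first occurrences and the same sequence of last occurrences.
- **(P3)** For $n\ge2$, there are at least $2^{2^{n-1}}$ pairwise inequivalent words over $n$ letters.

The monoid $T_d$ satisfies (P1) through $(i,g,j)\mapsto(j,g,i)$. Its submonoid $\{1,(0,0,0),(1,0,0)\}$ is a copy of $U_2$, which together with (P1) gives (P2).

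For (P3), take a letter $x$ and a set $Y$ of $n-1$ other letters. For a family $\mathcal F$ of subsets of $Y$, let $u_{\mathcal F}=x\prod_{S\in\mathcal F}(y_Sx)$, where the word $y_S$ lists $S$. Given $R\subseteq Y$, map $x$ to $(1,0,1)$, the letters in $R$ to $1$, and the others to $(0,0,0)$. The middle coordinate of the value of $u_{\mathcal F}$ is $|\{S\in\mathcal F\mid S\subseteq R\}|$ modulo $d$. By Möbius inversion, these numbers determine $\mathcal F$.

**Proposition 15.** *Let $N$ satisfy (P1)–(P3), let $|X|=n\ge3$, and let $C$ consist of the words $z_\sigma=z_{1,\sigma_1}\cdots z_{n,\sigma_n}$ for $\sigma\in\{0,1\}^n$. Every circuit with output $L\equiv_N\mathrm{Mir}(X,C)$ has size at least $2^{n/3}$.*

*Proof.* Suppose that the size is $s<2^{n/3}$. We say that $z_{j,0}$ and $z_{j,1}$ have *index* $j$. By (P2), each $w\in L$ has a *type* $\sigma$: for every $j$ it contains $z_{j,\sigma_j}$ but not the other letter of index $j$.

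A *context* of a gate $G$ is a pair of words $(\alpha,\beta)$ with $\alpha G\beta\subseteq L$. We say that $G$ *serves* the types of the words in these sets $\alpha G\beta$. An index is *pinned* at $G$ if it occurs both in some word of $G$ and in some context of $G$.

Any word of $G$ can be combined with any context. So for a pinned index $j$, only one letter of index $j$ occurs in all words and contexts of $G$, and all types served by $G$ agree at $j$. A gate with at least $n/3$ pinned indices therefore serves at most $2^{2n/3}$ types. As $s<2^{n/3}$, some type $\sigma$ is served by no such gate.

We claim that in a word $w\in L$ of type $\sigma$, no letter of $\bar X$ precedes a letter of $X$. Otherwise $w=w_1\bar x\,w_2\,x'w_3$ with $x,x'\in X$. By (P2), the first occurrences of the indices lie in $w_1$, in the order $1,\dots,n$. Their last occurrences lie in $w_3$, again in the order $1,\dots,n$. A factor containing all occurrences of an index $j$ thus contains the first occurrence of every $i\ge j$ and the last occurrence of every $i\le j$. Consequently, if a factor of $w$ misses some index, then each index in it also occurs outside it.

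Parse $w$ according to the circuit, expanding $G^*$ as $GG^*$ or $\varepsilon$, so that every node has at most two children. Each node has a gate and a factor of $w$, and the rest of $w$ is a context of this gate. Descend from the root, always to a child with the most indices, until at most $2n/3$ indices remain. The factor reached has more than $n/3$ indices, and it misses some index. Hence all its indices are pinned at its gate. This contradicts the choice of $\sigma$ and proves the claim.

For every $u\in X^*$, the language $L$ contains a word equivalent to $uz_\sigma\tilde u$, and this word has type $\sigma$. Erase all letters $z_{j,i}$ at the inputs of the circuit. The new output is equivalent to $\mathrm{Mir}(X,\{\varepsilon\})$. By the claim, for every $u\in X^*$ it contains a word $u'v$ with $u'\in X^*$, $u'\equiv_N u$ and $v\in\bar X^*$. Lemma 13 and (P3) now give
$$2^{2^{n-1}}\le(s+1)^s\le2^{s^2}.$$
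This is impossible, since $s^2<2^{2n/3}\le2^{n-1}$. ∎

### 5.3 The Affine Groups

Over a group, the order of first and last occurrences is lost as well, and we count dimensions instead.

**Proposition 16.** *Fix $H=H_{K,\zeta}$, with $\zeta$ of prime order $p$. Let $X=\{x_0,\dots,x_n\}$ and $C=\{z_1,\dots,z_n\}^*$. Every circuit whose output is $H$-equivalent to $\mathrm{Mir}(X,C)$ has size $\Omega(p^{n/3})$.*

*Proof.* Let $V=\mathbb F_p^n$, with unit vectors $e_i$, and put $\nu=p^n$. For $t\in V$ define $\chi_t\in K^V$ by $\chi_t(v)=\zeta^{\langle t,v\rangle}$. Let $\Lambda$ be the group $K^V\times K^V\times V$ with
$$(f,g,t)(f',g',t')=(f+\chi_tf',\ g+\chi_tg',\ t+t'),$$
where functions are multiplied pointwise. Write $\tau:\Lambda\to V$ for the third projection. The pairs $(f(v),\chi_t(v))$ and $(g(v),\chi_t(v))$, for $v\in V$, embed $\Lambda$ into a direct power of $H$. Hence $H$-equivalent languages have the same image under the valuation
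$$x_0\mapsto(1,0,0),\qquad \bar x_0\mapsto(0,1,0),\qquad x_i,z_i\mapsto(0,0,e_i),\qquad\bar x_i\mapsto(0,0,-e_i)\qquad(i\ge1).$$

*The image.* Let $P$ be the image of $\mathrm{Mir}(X,C)$, and let
$$\Delta=\{(f,\chi_tf,t)\mid f\in K^V,\ t\in V\}.$$
The centres give all elements $(0,0,t)$. Enclosing $(f,\chi_tf,t)$ between $x_0$ and $\bar x_0$ replaces $f$ by $f+1$. Enclosing it between $x_i$ and $\bar x_i$ replaces $f$ by $\chi_{e_i}f$. Thus $P\subseteq\Delta$.

For fixed $t$, the set of functions $f$ obtained is closed under $f\mapsto\chi_v(\chi_{-v}f+1)=f+\chi_v$ for all $v\in V$. Distinct characters are linearly independent. So, for every $t$, the elements of $P$ with third coordinate $t$ have at least $2^\nu$ different first coordinates.

*Rigid gates.* Let the circuit have size $s$. We may assume $s<\nu^{1/3}$. Replace every gate by its image in $\Lambda$. A *context* of $G$ is now a pair $(\alpha,\beta)\in\Lambda^2$ with $\alpha G\beta\subseteq\Delta$. Let $\mathrm{Out}(G)$ be the set of sums $\tau(\alpha)+\tau(\beta)$ over all contexts. Call $G$ *rigid* if $|\mathrm{Out}(G)|>\nu^{1/3}$, and *wide* if $|\tau(G)|>\nu^{1/3}$.

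Let $(f,g,t)$ and $(f',g',t)$ belong to a rigid gate $G$. Placing both in the same context and subtracting gives
$$g-g'=\chi_{t+\delta}\,(f-f')\qquad\text{for all }\delta\in\mathrm{Out}(G).$$
If $f(v)\ne f'(v)$, then $\langle\delta,v\rangle$ is therefore constant on $\mathrm{Out}(G)$. The vectors $v$ with the latter property form a subspace $E_G$ with at most $\nu/|\mathrm{Out}(G)|<\nu^{2/3}$ elements.

Let $E$ be the union of the sets $E_G$ over all rigid gates, so that $|E|\le s\nu^{2/3}$. If $G$ is rigid or an input, then outside $E$ the first coordinate of an element $\gamma\in G$ is determined by $G$ and $\tau(\gamma)$.

*Short products.* If $G$ is neither rigid nor wide, then $|\tau(G)+\mathrm{Out}(G)|\le\nu^{2/3}$. As $s<\nu^{1/3}$, some $t_0\in V$ lies in none of these sets. Call $\gamma\in G$ *relevant* if $\tau(\alpha\gamma\beta)=t_0$ for some context $(\alpha,\beta)$ of $G$. A gate with a relevant element is thus rigid or wide.

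We show by induction that a relevant $\gamma\in G_i$, with context $(\alpha,\beta)$, is a product of at most $i$ elements of rigid gates and inputs. This is clear if $G_i$ is rigid or an input. Otherwise $G_i$ is wide, and there are three cases.

- If $G_i$ is a star, then $(\alpha\gamma',\beta)$ is a context of $G_i$ for every $\gamma'\in G_i$. This makes $G_i$ rigid, so this case does not occur.
- If $G_i$ is a union, then $\gamma$ is relevant in one of the operands.
- If $G_i=G_jG_l$, then $\gamma=\gamma_1\gamma_2$ with relevant $\gamma_1\in G_j$ and $\gamma_2\in G_l$. If $G_j$ is not rigid, it is wide, and the contexts $(\alpha\gamma',\beta)$ with $\gamma'\in G_j$ make $G_l$ rigid. So one operand is rigid, and we apply the induction hypothesis to the other.

*Counting.* Every element of $P$ with third coordinate $t_0$ is relevant in the output gate. It is therefore a product $\gamma_1\cdots\gamma_j$ of $j\le s$ elements of rigid gates and inputs. Outside $E$, its first coordinate is determined by the list of these gates and of the values $\tau(\gamma_i)$. There are at most $(s\nu+1)^s$ such lists. Hence
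$$2^\nu\le(s\nu+1)^s\,|K|^{s\nu^{2/3}}.$$
Taking logarithms gives $s=\Omega(\nu^{1/3})$. ∎

### 5.4 The Dichotomy

Let $M$ be finite and not tame, and let $N$ be the obstruction given by Lemma 11. The corresponding mirror language has a grammar of size $O(n)$, which Lemma 12 turns into a TBox. Let $\mathcal T_n$ be obtained from this TBox by giving every axiom a new variable of its own.

Take an ARA representing $A\sqsubseteq S$ over $\mathcal T_n$. Convert it into a circuit by Lemma 3, and substitute the old labels for the new ones at the inputs. The output is $M$-equivalent, and hence $N$-equivalent, to the mirror language. By Proposition 14, 15 or 16, the circuit has size $2^{\Omega(n)}$, and so does the ARA. Finally, stabilisation after $i$ rounds would give an ARA of size polynomial in $i$ and $n$.

**Theorem 17.** *For every finite monoid $M$ that is not tame, there are TBoxes $\mathcal T_n$ with $O(n)$ axioms, no roles, and pairwise distinct variables as labels, such that every ARA representing $A\sqsubseteq S$ has $2^{\Omega(n)}$ states. On these TBoxes the computation needs $2^{\Omega(n)}$ rounds to stabilise.*

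Together with Theorem 7, this answers our question.

**Corollary 18.** *For a finite monoid $M$, the following are equivalent:*

1. *$M$ is tame;*
2. *on every annotated TBox $\mathcal T$, the computation stabilises after a number of rounds polynomial in $|\mathcal T|$;*
3. *for every annotated TBox $\mathcal T$, every subsumption between concept names is represented by an ARA of size polynomial in $|\mathcal T|$.*

## 6 Conclusions

We have determined, among the products given by the identities of a finite monoid, those for which provenance in $\mathcal{ELH}^r$ can be stored in ARAs of polynomial size. They are also the products for which the bottom-up computation is polynomial, and for all of them the monomial problem is in NP. Section 4 uses nothing about the particular completion rules, so it applies to the derivation trees of any context-free grammar. The lower bounds need only concept names and conjunction.

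Several questions remain. We have not optimised the degree of the polynomial in Theorem 7; for $U_1$, the direct argument of [16] gives a better one. In the non-tame case we have proved an exponential lower bound, but not a matching upper bound. Finally, our classification does not cover sets of identities that are not those of a single finite monoid. Appendix A.2 treats one such case.

## A Examples

### A.1 Tame and Non-tame Monoids

Every finite commutative monoid is tame, since its $\mathcal J$-equivalent idempotents coincide and its subgroups are abelian. This covers products that count the uses of each axiom up to a threshold, or modulo a fixed number. Finite $\mathcal J$-trivial monoids and finite idempotent monoids, including $U_2$, are tame as well. In particular, polynomial convergence requires neither idempotency nor commutativity.

Among groups, the dihedral group of order $8$ is tame, while the symmetric group $S_3=H_{\mathbb F_3,-1}$ is not. The Brandt monoid is the syntactic monoid of $(ab)^*$. Remembering whether the uses of two sets of axioms strictly alternate is thus already enough to force exponential ARAs.

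### A.2 Idempotency Alone

Suppose that we drop commutativity from the first product of [16] and put nothing in its place. The only law is then $uu=u$, for all words $u$. The resulting equivalence is $\equiv_N$ for the free idempotent monoid $N$ over $\mathsf{N_V}$, which is infinite.

Green and Rees [11] showed that the number $c_n$ of classes containing exactly $n$ given letters satisfies $c_1=1$ and $c_n=n^2c_{n-1}^2$. These numbers are finite, so the computation always stabilises. They also give (P3). Reversal gives (P1), and (P2) follows because $U_2$ and its dual are idempotent. Proposition 15 therefore applies. Its descent to a balanced node, a standard step in lower bounds for grammars [8], does not depend on $N$ being finite, and neither does the rest of its proof.

The argument of Section 5.4 now yields TBoxes of size $O(n)$ that need $2^{\Omega(n)}$ states and rounds. Thus every finite idempotent monoid admits ARAs of polynomial size, but idempotency by itself does not.
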